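\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\Ent}{{\rm Ent}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{`Local' parameters without gaussian processes -- a short proof of Mendelson's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson showed that local packing numbers govern the error rate of prediction in a convex, $L$-subgaussian class. We give a short proof of his upper bound in which the only imported tool is Bernstein's inequality. It removes the remainder term of the original estimate, and its learning procedure does not need to know the noise level. We also derive the accompanying lower bounds from Fano's inequality, without assuming that the class is symmetric.
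\end{abstract}

\section{Introduction} \label{sec:intro}

This note concerns {\it prediction} with the squared loss. Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a real random variable. One observes $N \geq 2$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and looks for a member of $F$ that predicts $Y$ nearly as well as any other.

\begin{Definition}
A learning procedure is a measurable map $\Psi:(\Omega\times\R)^N \to F$. It has accuracy $\cE_p$ and confidence $1-\delta$ for the target $Y$ if, with probability at least $1-\delta$, its output $\tilde f$ satisfies
$$
\E\bigl((\tilde f(X)-Y)^2 \,\big|\, (X_i,Y_i)_{i=1}^N\bigr) \leq \inf_{f \in F}\E(f(X)-Y)^2+\cE_p.
$$
\end{Definition}

The targets considered here are $Y=f_0(X)+W$, where $f_0 \in F$ and $W$ is orthogonal to ${\rm span}(F)$, that is, $\E Wf(X)=0$ for all $f \in F$. The noise $W$ may depend on $X$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $D$ for its unit ball. By orthogonality, the inequality in the definition says that $\|\tilde f-f_0\|^2 \leq \cE_p$.

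\begin{Definition} \label{def:subgaussian}
The class $F$ is $L$-subgaussian if $\|h\|_{L_p} \leq L\sqrt{p}\,\|h\|$ for all $p \geq 2$ and all $h$ in $F-F=\{f-g: f,g \in F\}$.
\end{Definition}

The definition in \cite{Men} also requires the canonical gaussian process indexed by $F$ to be bounded. We shall not need this.

Lecu\'e and Mendelson \cite{LM} bounded the error of empirical risk minimization (ERM) in a convex subgaussian class by two fixed points, $r_M$ and $r_Q$, of the gaussian averages of the sets $(F-f)\cap rD$. Mendelson \cite{Men} then showed that the best possible error is described by a smaller pair of parameters, which see these sets at one scale only.

\begin{Definition}
Let $M(f,r)$ be the largest cardinality of an $r/2$-separated subset of $(F-f)\cap 4rD$. For $\eta>0$, put
\begin{align*}
\gamma_M(\eta)&=\sup_{f \in F}\,\inf\{r>0:\log M(f,r) \leq \eta^2r^2N\},
\\
\gamma_Q(\eta)&=\sup_{f \in F}\,\inf\{r>0:\log M(f,r) \leq \eta^2N\}.
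\end{align*}
\end{Definition}

Let $F$ be compact, convex and $L$-subgaussian, let $q>2$ and set $\sigma=\|W\|_{L_q}$. The main theorem of \cite{Men} provides a procedure for which
\begin{equation} \label{eq:original}
\cE_p \leq c_3\max\{\gamma_M^2(c_1/\sigma),\gamma_Q^2(c_4)\}+r_Q^2(c_4)\exp(-c_5\exp(N))
\end{equation}
with probability at least\footnote{We refer throughout to the April 2015 preprint of \cite{Men}. There the factor $\sigma^{-2}$ in \eqref{eq:original-prob} appears in the proof but not in the statement. Section \ref{sec:remarks} explains why it is necessary.}
\begin{equation} \label{eq:original-prob}
1-2\exp\bigl(-c_0N\min\{1,\sigma^{-2}\gamma_M^2(c_1/\sigma)\}\bigr)-c_2\frac{\log^qN}{N^{(q/2)-1}}.
\end{equation}
The constants depend only on $L$ and $q$.

The proof in \cite{Men} still passes through gaussian averages. It uses a bound on multiplier processes \cite{Men-mult}, which rests on generic chaining and the majorizing measures theorem, together with a uniform small-ball estimate \cite{Men-LWC} and Dudley's entropy integral. Distances above and below $r_M$ and $r_Q$ are treated separately, and that is the origin of the last term in \eqref{eq:original}.

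Related results have since been obtained in other settings. For the gaussian sequence model, Neykov \cite{Ney} used a multistage packing construction, and Pathak and Zhivotovskiy \cite{PZ} used least squares on a single net. For random design, Prasadan and Neykov \cite{PN} treat independent subgaussian noise, and Li and Neykov \cite{LN} treat conditionally centred noise of bounded conditional variance. Both use trees of packings and allow more general classes. However, they regard the noise level and the diameter of $F$ as constants, and they do not cover noise that is merely orthogonal to the class. As far as we know, \eqref{eq:original} has so far been proved only by the method of \cite{Men}.

\begin{Question}
Can \eqref{eq:original} be obtained directly, from tail estimates for single functions and a union bound?
\end{Question}

We show that it can, in a somewhat stronger form.

\begin{Theorem} \label{thm:upper}
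For $L \geq 1$ and $q>2$ there is a constant $c=c(L,q)>0$ with the following property. Let $F \subset L_2(\mu)$ be compact, convex and $L$-subgaussian. There is a learning procedure, depending only on $F$ and $\mu$, such that if $f_0 \in F$, $W \in L_q$ is orthogonal to ${\rm span}(F)$, $\sigma=\|W\|_{L_q}$ and
$$
r \geq r_*:=\max\{\gamma_M(c/\sigma),\gamma_Q(c)\},
$$
then, for the target $Y=f_0(X)+W$, one has $\|\tilde f-f_0\| \leq 10^4\,r$ with probability at least
$$
1-2\exp\bigl(-c^2N\min\{1,r^2/\sigma^2\}\bigr)-2\frac{(q\log N)^{q/2}}{N^{(q/2)-1}}.
$$
\end{Theorem}

When $\sigma=0$, read $\gamma_M(c/\sigma)$ as $0$ and the minimum as $1$. The choice $r=r_*$ gives \eqref{eq:original} without its last term, with probability at least \eqref{eq:original-prob}.

We also prove the two lower bounds of \cite{Men}, which are stated there for centrally symmetric classes.

\begin{Theorem} \label{thm:lower}
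Let $F \subset L_2(\mu)$ be convex and let $W \in L_2$ be orthogonal to ${\rm span}(F)$. Suppose that a procedure has accuracy $\cE_p$ and confidence $7/8$ for all the targets $f(X)+W$, $f \in F$. Then:
\begin{description}
\item{$\bullet$} $\cE_p \geq \gamma_Q^2(3)/64$.
\item{$\bullet$} If $W$ is centred, gaussian and independent of $X$, then $\cE_p \geq \gamma_M^2(6/\|W\|_{L_2})/64$.
\end{description}
\end{Theorem}

\subsection{The idea behind the upper bound}

From \cite{Men} we keep the plan of performing ERM in a maximal separated set $V \subset F$, counting its points in dyadic balls, and splitting the excess loss into a quadratic and a multiplier component. The use of nets and local entropy goes back to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}.

Let $P_N$ denote the empirical mean and put $\|h\|_N=(P_Nh^2)^{1/2}$. If $\cL_v=(v(X)-Y)^2-(f_0(X)-Y)^2$ and $h=v-f_0$, then
\begin{equation} \label{eq:decomp}
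P_N\cL_v=\|h\|_N^2-2P_NWh.
\end{equation}
Each of the two components is handled by one observation.

\begin{description}
\item{$\bullet$} The product $Wh(X)$ may be heavy-tailed, which seems to rule out a union bound. But on the event $P_NW^2 \leq 3\sigma^2$, which does not involve $h$, the variable $P_NWh$ has a gaussian tail. This follows from Taylor's formula.
\item{$\bullet$} By convexity, each $h \in V-f_0$ is, up to a bounded error, twice another point of $V-f_0$. Hence a comparison of $\|\cdot\|_N$ with $\|\cdot\|$ near $f_0$ propagates to all of $V$, however many scales there are.
\end{description}

Together they give a two-sided estimate on $P_N\cL_v$ for all $v \in V$. It controls ERM in every coarser net contained in $V$ at once, so the scale can be chosen from the data by a stopping rule in the spirit of Lepski \cite{Lepski}.

\section{Preliminaries} \label{sec:pre}

A set is $r$-separated if its points are at mutual distances at least $r$. If $V \subset F$ is $r$-separated and maximal with respect to inclusion, every point of $F$ is within distance $r$ of $V$.

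Let $F$ be convex. For $r \leq s$, multiplication by $r/s$ maps $F-f$ into itself, so $M(f,s) \leq M(f,r)$. Thus $M(r)=\sup_{f \in F}M(f,r)$ is non-increasing, and
\begin{equation} \label{eq:fixed-point}
r>\max\{\gamma_M(c/\sigma),\gamma_Q(c)\} \quad \Longrightarrow \quad \log M(r) \leq c^2N\min\{1,r^2/\sigma^2\}.
\end{equation}

\begin{Lemma} \label{lem:count}
If $V \subset F$ is $r$-separated, then $|V \cap (f+2^{j+1}rD)| \leq M(r)^j$ for every $f \in F$ and every integer $j \geq 1$.
\end{Lemma}

\proof
The case $j=1$ follows from the definition of $M(r)$. For the step from $j$ to $j+1$, take a maximal $2^{j-1}r$-separated subset of $F \cap (f+2^{j+2}rD)$. It has at most $M(2^jr) \leq M(r)$ points. The balls of radius $2^{j+1}r$ around them cover $F \cap (f+2^{j+2}rD)$, and each contains at most $M(r)^j$ points of $V$.
\endproof

If $F$ is $L$-subgaussian, there is $\kappa_1=\kappa_1(L)>0$ such that for each $h \in F-F$ and $t>0$,
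\begin{equation} \label{eq:bernstein}
\Pr\bigl(\bigl|\|h\|_N-\|h\|\bigr|>t\|h\|\bigr) \leq 2\exp(-\kappa_1Nt^2).
\end{equation}
This is a standard form of Bernstein's inequality \cite[Theorem 3.1.1]{Ver}. Indeed, if $\|h\|=1$, the event in question implies $|P_Nh^2-1|>s:=\max\{t,t^2\}$. Since $h^2$ is subexponential, this has probability at most $2\exp(-\kappa_1N\min\{s,s^2\})$.

\section{The upper bound} \label{sec:upper}

Fix $F$, $f_0$, $W$ and $\sigma$ as in Theorem \ref{thm:upper}, and let
$$
\cA=\{P_NW^2 \leq 3\sigma^2\}.
$$
We first treat the multiplier component for a single function. The argument follows the pattern of exponential inequalities for self-normalized sums \cite{dlPKL,BT}, except that we normalize by $\sum W_i^2$ rather than by $\sum W_i^2h^2(X_i)$. That is why one event $\cA$ serves for every $h$.

\begin{Lemma} \label{lem:multiplier}
There is $\kappa_2=\kappa_2(L,q)>0$ such that for each $h \in F-F$ and $t>0$,
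\begin{equation} \label{eq:multiplier}
\Pr\bigl(\cA \cap \{|P_NWh|>t\|h\|\}\bigr) \leq 2\exp(-\kappa_2Nt^2/\sigma^2).
\end{equation}
Moreover, $\Pr(\cA^c) \leq 2(q\log N)^{q/2}N^{1-q/2}$.
\end{Lemma}

\proof
We may assume that $h \neq 0$ and $W \neq 0$, and then, by scaling, that $\sigma=1$. For all real $a$ and $b$,
\begin{equation} \label{eq:taylor}
e^{2ab-a^2} \leq 1+2ab+a^2e^{b^2}.
\end{equation}
This is Taylor's formula at $a=0$: the left-hand side equals $e^{b^2}e^{-(a-b)^2}$, and $(e^{-z^2})''=(4z^2-2)e^{-z^2} \leq 2$.

Put $p=q/(q-2)$, $B=2L\sqrt{ep}$ and $g=h(X)/(B\|h\|)$. By Definition \ref{def:subgaussian} and the inequality $k! \geq (k/e)^k$,
$$
\E e^{pg^2} \leq 1+\sum_{k \geq 1}\frac{(2kpL^2/B^2)^k}{k!} \leq \sum_{k \geq 0}2^{-k}=2.
$$
H\"older's inequality with exponents $q/2$ and $p$ now gives $\E W^2e^{g^2} \leq 2$. Since $\E Wg=0$, applying \eqref{eq:taylor} with $a=\lambda W$ and $b=g$ shows that for $\lambda>0$,
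$$
\E\exp(2\lambda Wg-\lambda^2W^2) \leq 1+2\lambda^2 \leq e^{2\lambda^2}.
$$
On $\cA \cap \{P_NWg>s\}$ we have $P_N(2\lambda Wg-\lambda^2W^2)>2\lambda s-3\lambda^2$. By independence and Markov's inequality, this event has probability at most $\exp(-N(2\lambda s-5\lambda^2))$. Take $s=t/B$ and $\lambda=s/5$, and repeat with $-h$. This proves \eqref{eq:multiplier} with $\kappa_2=1/(5B^2)$.

For the second claim, let $\tau=q\log N$ and $\xi_i=\tau W_i^2/N$, so that $\cA^c=\{\sum_i\xi_i>3\tau\}$. As $e^{\min\{x,1\}} \leq 1+2x$ for $x \geq 0$, we have $\E\exp(\sum_i\min\{\xi_i,1\}) \leq e^{2\tau}$. Hence, by Markov's inequality,
$$
\Pr(\cA^c) \leq N\Pr(\xi_1>1)+\Pr\Bigl(\sum_i\min\{\xi_i,1\}>3\tau\Bigr) \leq N(\tau/N)^{q/2}+N^{-q},
$$
and the last term is smaller than the one before it.
\endproof

Next we take the union bound and deal with the quadratic component. Fix the constant of Theorem \ref{thm:upper} by $c^2=\min\{\kappa_1,\kappa_2\}/1296$.

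\begin{Lemma} \label{lem:net}
Let $r>r_*$, put $u=c^2N\min\{1,r^2/\sigma^2\}$, and let $V$ be a maximal $r$-separated subset of $F$. With probability at least $1-2e^{-u}-\Pr(\cA^c)$, every $h \in V-f_0$ satisfies
\begin{equation} \label{eq:net}
\bigl|\|h\|_N-\|h\|\bigr| \leq \frac{\rho}{2} \quad \text{and} \quad |P_NWh| \leq \frac{\rho^2}{16}, \quad \text{where } \rho=\max\{\|h\|,2^7r\}.
\end{equation}
\end{Lemma}

\proof
Let $H=V-f_0$ and $H_j=H \cap (2^j+2)rD$ for $j \geq 1$. By Lemma \ref{lem:count} and \eqref{eq:fixed-point}, $|H_j| \leq e^{ju}$. If $h \in H$ then $f_0+h/2 \in F$ by convexity, so we can fix $h' \in H$ with $\|h/2-h'\| \leq r$. Note that $h/2-h' \in F-F$, and that $h' \in H_{j-1}$ whenever $h \in H_j$ and $j \geq 2$.

Consider the following inequalities, for $j \geq 8$ and $h \in H_j$:
\begin{description}
\item{(a)} $\bigl|\|h\|_N-\|h\|\bigr| \leq 32r$, required only when $j=8$;
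\item{(b)} $\|h/2-h'\|_N \leq jr$;
\item{(c)} $|P_NWh| \leq jr\|h\|$.
\end{description}
For given $j$ and $h$, each of them fails on a part of $\cA$ of probability at most $2e^{-2ju}$. This follows from \eqref{eq:bernstein} with $t=1/9$ for (a), from \eqref{eq:bernstein} with $t=j-1$ for (b), and from \eqref{eq:multiplier} with $t=jr$ for (c). We may assume that $e^{-u} \leq 1/2$, as the lemma is otherwise vacuous. All the inequalities then hold on $\cA$ outside a set of probability at most
$$
6\sum_{j \geq 8}e^{ju}e^{-2ju} \leq 12e^{-8u} \leq 2e^{-u}.
$$

Fix a sample for which they hold, and put $\Delta_j=\max_{h \in H_j}\bigl|\|h\|_N-\|h\|\bigr|$. Write $h=2h'+2(h/2-h')$. By (b) and the triangle inequality for $\|\cdot\|_N$ and $\|\cdot\|$,
$$
\Delta_j \leq 2\Delta_{j-1}+2(j+1)r \qquad (j \geq 9).
$$
Divide by $2^j$ and sum, starting from (a). For every $j \geq 8$,
$$
\frac{\Delta_j}{2^j} \leq \frac{32r}{2^8}+2r\sum_{i \geq 9}\frac{i+1}{2^i}=\frac{54r}{256} \leq \frac{r}{4}.
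$$
Given $h \in H$, take the least $j \geq 8$ with $h \in H_j$. Then $2^jr \leq 2\rho$, so $\Delta_j \leq \rho/2$. Also $jr \leq 2^jr/32 \leq \rho/16$, so (c) gives $|P_NWh| \leq \rho^2/16$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Fix $r_0>{\rm diam}(F)$ and put $r_k=2^{-k}r_0$. Choose successively $V_0 \subset V_1 \subset \cdots$, where $V_k$ is a maximal $r_k$-separated subset of $F$. These sets are finite by compactness. Let $\hat v_k$ minimize $P_N(v(X)-Y)^2$ over $V_k$, with ties broken in a fixed order. The procedure stops at the first $k$ for which
$$
\|\hat v_{k+1}-\hat v_k\|>1000\,r_k
$$
and returns $\tilde f=\hat v_k$. If there is no such $k$, the sequence $(\hat v_k)$ is Cauchy, and the procedure returns its limit, which lies in $F$.

Since the procedure does not depend on $r$, the case $r=r_*$ follows by letting $r \downarrow r_*$. The case $r \geq r_0$ is trivial. So let $r_*<r<r_0$, choose $m$ with $r \leq r_m<2r$, and apply Lemma \ref{lem:net} to $r_m$ and $V_m$. By Lemma \ref{lem:multiplier}, the resulting event has the required probability. On it, \eqref{eq:decomp} and \eqref{eq:net} show that every $v \in V_m$ satisfies
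\begin{align*}
P_N\cL_v &\leq 3\max\{\|v-f_0\|,2^7r_m\}^2,
\\
P_N\cL_v &\geq \|v-f_0\|^2/8 \qquad \text{if } \|v-f_0\| \geq 2^7r_m.
\end{align*}
For $k \leq m$, the set $V_k \subset V_m$ has a point within $r_k$ of $f_0$. The first inequality therefore gives $P_N\cL_{\hat v_k} \leq 3(2^7r_k)^2$, and the second then gives
$$
\|\hat v_k-f_0\| \leq \sqrt{24}\cdot 2^7r_k \leq 640\,r_k.
$$
In particular, $\|\hat v_{k+1}-\hat v_k\| \leq 960\,r_k$ for $k<m$, so the procedure does not stop before step $m$. Consequently,
$$
\|\tilde f-f_0\| \leq \|\hat v_m-f_0\|+1000\sum_{k \geq m}r_k \leq 2640\,r_m \leq 10^4\,r.
$$
\endproof

\section{The lower bound} \label{sec:lower}

We use Fano's inequality \cite[Section 2.10]{CT}. Let $J$ be uniform on $\{1,\dots,m\}$, and suppose that some function of an observation $S$ equals $J$ with probability $p$. Then
\begin{equation} \label{eq:fano}
p\log m \leq I(J;S)+\beta(p),
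\end{equation}
where $I$ is mutual information and $\beta(p)=-p\log p-(1-p)\log(1-p) \leq \log 2$.

For gaussian noise the argument is the classical one (see \cite{YB,PN}). For the bound involving $\gamma_Q$ we superimpose independent points of a packing at geometrically decreasing scales. This device is borrowed from the lower bound of Do Ba, Indyk, Price and Woodruff for sparse recovery \cite{DIPW}. In place of their discretization and communication game we use a telescoping sum of entropies, much as in the dimension theory of self-similar measures \cite{FH}.

\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Fix $r>8\sqrt{\cE_p}$, $f_0 \in F$ and $r/2$-separated points $f_1,\dots,f_m \in F \cap (f_0+4rD)$, with $m \geq 2$. It suffices to show that $\log m \leq 9N$ and, in the gaussian case, that $\log m \leq 36Nr^2/\|W\|_{L_2}^2$.

Let $\hat J$ be the index of the point $f_j$ nearest to the output of the procedure. If the target is $f(X)+W$ with $f \in F$ and $\|f-f_j\| \leq r/8$, then with probability at least $7/8$ the output is at distance less than $r/4$ from $f_j$, and so $\hat J=j$.

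\vskip0.2cm
{\it The first part.} Let $\eps=1/64$, let $(\lambda_j)_{j=1}^m$ be uniform on the simplex of probability vectors, and let $J_1,J_2,\dots$ be uniform on $\{1,\dots,m\}$. Take all of these independent of each other and of $\omega=(X_i,W_i)_{i=1}^N$. Fix pointwise versions of the $f_j$ and define
$$
Z_0=\sum_{j=1}^m\lambda_jf_j, \qquad Z_k=(1-\eps)f_{J_k}+\eps Z_{k-1} \quad (k \geq 1).
$$
These functions lie in ${\rm conv}(f_1,\dots,f_m) \subset F$, a set of diameter at most $8r$. Hence $\|Z_k-f_{J_k}\| \leq r/8$. Let $p_k(\omega)$ be the conditional probability, given $\omega$, that $\hat J=J_k$ when the target is $Z_k(X)+W$. Then $\E p_k \geq 7/8$.

Now fix $\omega$, so that the data are a function of $z_k=(Z_k(X_i))_{i=1}^N$. The vectors $z_k$ lie in the polytope $T={\rm conv}\{(f_j(X_i))_{i=1}^N: 1 \leq j \leq m\}$, whose dimension $n$ is at most $N$. As an affine image of the uniform measure on a simplex, the law of $z_0$ has a bounded density on the affine hull of $T$. By induction, so does the law of each $z_k$. Their differential entropies $\Ent(z_k)$ are therefore finite, and they are at most $\log{\rm vol}_n(T)$. (If $n=0$, take all these quantities to be $0$.) Given $J_k$, the vector $z_k$ is a translate of $\eps z_{k-1}$, so
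$$
I(J_k;z_k)=\Ent(z_k)-\Ent(z_{k-1})+n\log(1/\eps).
$$
The entropies telescope, and \eqref{eq:fano} yields
$$
\limsup_{\ell \to \infty}\frac{1}{\ell}\sum_{k=1}^\ell p_k(\omega) \leq \frac{N\log 64+\log 2}{\log m} \leq \frac{7N\log 2}{\log m}.
$$
Since $0 \leq p_k \leq 1$, Fatou's lemma shows that the left-hand side has expectation at least $7/8$. Thus $\log m \leq 8N\log 2 \leq 9N$.

\vskip0.2cm
{\it The second part.} Let $Q_j$ be the law of the sample for the target $f_j(X)+W$, and let $S$ be drawn from $Q_J$ with $J$ uniform on $\{1,\dots,m\}$. In terms of the Kullback--Leibler divergence,
$$
I(J;S) \leq \max_j{\rm KL}(Q_j\,\|\,Q_0)=\max_j\frac{N\|f_j-f_0\|^2}{2\|W\|_{L_2}^2} \leq \frac{8Nr^2}{\|W\|_{L_2}^2}.
$$
Here $p=\Pr(\hat J=J) \geq 7/8$, so $\beta(p)<0.38<(5/8)\log m$. By \eqref{eq:fano}, $\log m \leq 4I(J;S) \leq 32Nr^2/\|W\|_{L_2}^2$.
\endproof

\section{Some remarks} \label{sec:remarks}

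We end with two points at which this note departs from the preprint of \cite{Men}. Neither is used in the proofs above.

\subsection{The normalization of the probability estimate}

If $\sigma \leq 1$, Theorem \ref{thm:upper} also gives \eqref{eq:original-prob} with the factor $\sigma^{-2}$ omitted. For large $\sigma$ no procedure can do so. Let $F$ consist of the constants in $[-\sqrt N,\sqrt N]$, and let $W$ be a centred gaussian variable of variance $N$, independent of $X$. For large $N$, both $\gamma_Q$ and $r_Q$ vanish and $\gamma_M$ is of order one. Without the factor $\sigma^{-2}$, one could thus estimate $f_0$ with bounded error and with probability tending to one, uniformly over $F$. But the sample mean is sufficient and has law ${\cal N}(f_0,1)$, so two values of $f_0$ at a bounded distance cannot be told apart with vanishing error.

\subsection{The role of the version space}

In \cite{Men}, the first part of Theorem \ref{thm:lower} is approached through the diameter of the version space $\{f \in F: f(X_i)=0 \text{ for all } i\}$. We used a random target instead because the members of that set depend on the sample, whereas the target must be chosen beforehand.

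The distinction matters. Let $X$ be standard gaussian in $\R^{1+n}$, let $W=0$, and let $F$ consist of the functionals $\langle t,\cdot\rangle$ with $t \in [-1,1]\times\delta B_2^n$, where $B_2^n$ is the Euclidean unit ball. Fix $N$ and $\delta$ and let $n \to \infty$. With probability tending to one, some such $t$ with $t_1=1$ is orthogonal to all the $X_i$, so the version space has diameter at least $2$. Yet least squares on the first coordinate alone has accuracy $O(\delta^2)$ with confidence $7/8$. A large version space therefore does not by itself force a large error.

\end{document}
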